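\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle_s}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Uniqueness for First Order Mean Field Games with Discrete Initial Data and Infinite Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the first-order mean field game on $\R^d$ with quadratic Hamiltonian, in which the running cost and the final cost both equal a power $m^\theta$ of the density. When $d\theta\ge2$, the players who start at an atom of the initial measure pay an infinite cost. We prove that, nevertheless, for every $d\geq 1$ and $\theta>0$, each discrete initial measure gives rise to exactly one equilibrium density. Nothing is assumed at the initial time except narrow continuity. Existence holds for every probability measure. Uniqueness extends to sums of a discrete and an absolutely continuous measure, and to every probability measure if $d=1$ or $d\theta\le2$. For the remaining values of $d$ and $\theta$, our uniqueness theorem requires a dimension condition on the non-atomic part.
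\end{abstract}

\maketitle

\section{Introduction}

The theory of mean field games, which goes back to Lasry and Lions \cite{LL07} and to Huang, Malham\'e, and Caines \cite{HMC06}, describes Nash equilibria of differential games with a continuum of players. We are concerned with deterministic games whose players dislike crowds. Given the population density $m$ and an exponent $\theta>0$, a player who follows the path $\gamma$ pays
\[
\int_0^T\Big(\tfrac12|\dot\gamma_t|^2+m(t,\gamma_t)^\theta\Big)dt+m(T,\gamma_T)^\theta .
\]
In equilibrium, the value function $u$ and the density $m$ solve
\begin{equation}\label{eq:mfg}
\begin{cases}
-\partial_tu+\frac12|\nabla u|^2=m^\theta & \text{in }(0,T)\times\R^d,\\
\partial_tm-\nabla\cdot(m\nabla u)=0 & \text{in }(0,T)\times\R^d,\\
m(0)=m_0,\qquad u(T)=m(T)^\theta .
\end{cases}
\end{equation}
Positive coefficients in front of the two costs can be removed by rescaling $t$ and $x$.

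Weak solutions of such systems are well understood when $m_0$ is a sufficiently regular density \cite{Car15,CG15,OPS19,Mun22,GU26}, and the associated variational problem is known to regularize rough data of finite energy \cite{LS18}. Graber and Zimmerman \cite{GZ26} raised the question of singular initial measures. They proved existence and uniqueness for finitely many Dirac masses in a model with $d=1$, $\theta=1$, and no running cost, and they asked about more general density-dependent costs.

With a running cost, the closest work we know of is by Cardaliaguet, Mu\~noz, and Porretta. In \cite{CMP24} they found the self-similar solution issuing from a Dirac mass. In \cite{CMP25} they treated a single Dirac mass on the line, with a prescribed final density. For $\theta\ge2$, their uniqueness theorem holds among solutions that are assumed to approach the self-similar profile in a suitable sense. They also note that symmetry makes this one-dimensional problem easier when a final cost is prescribed instead.

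The running cost changes the nature of the problem. If $d\theta\ge2$, the players cannot leave an atom at finite cost (Lemma \ref{lem:infinite}). This already happens for the linear coupling in the plane. The potential of the game is then identically $+\infty$, and the boundary term at $t=0$ in the Lasry--Lions uniqueness argument has the form $\infty-\infty$. This article has three aims:
\begin{enumerate}
\item to prove that $m$ is unique for every discrete $m_0$, every $d$, and every $\theta$, without prescribing how the solution behaves near $t=0$;
\item to extend uniqueness to all $m_0$ when $d=1$ or $d\theta\le2$, and otherwise to those whose non-atomic part satisfies condition \eqref{eq:H} below;
\item to construct a solution for every $m_0$, and to show that it depends continuously on the data at each $m_0$ covered by (1) or (2).
\end{enumerate}

The proof of uniqueness treats two groups of players separately. Those who leave an atom are forced by optimality to form a self-similar bubble, whatever the other players do (Proposition \ref{pr:atom}). The others pay $o(\log(1/s))$ after time $s$ (Proposition \ref{pr:mild}), which is little enough for the players of one solution to switch cheaply to the paths of another. A bounded form of the Lasry--Lions inequality, averaged over logarithmic time, combines the two facts.

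\begin{remark}
Several tools are borrowed. The notion of weak solution is that of \cite{Car15}, imposed away from $t=0$. Testing optimality along measures on paths follows \cite{AF09,OPS19}. The truncations are modeled on the theory of elliptic equations with measure data \cite{DMOP99}. The self-similar variables of Section \ref{sec:atom} were brought to mean field games in \cite{Mun24} and used in \cite{CMP25}. The functional $V$ in that section is part of the Lyapunov functional of those papers, and its convexity properties are familiar from the porous medium equation \cite{Ott01}.
\end{remark}

\section{Formulation of the equilibrium problem}\label{sec:formulation}

Throughout, $d\ge1$, $\theta>0$, and $T>0$ are fixed. We set
\[
r=1+\theta,\qquad q=\frac r\theta,\qquad \alpha=\frac2{2+d\theta},\qquad \kappa=1-2\alpha\in(-1,1).
\]
Thus $q$ is conjugate to $r$, we have $d\theta\alpha=1+\kappa$, and $\kappa$ has the sign of $d\theta-2$. For $0<s\le T$ let
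\[
Q_s=(s,T)\times\R^d,\qquad L(s)=\log\frac{eT}s,\qquad
\omega(s)=\begin{cases}s^{-\kappa}&\text{if }d\theta>2,\\ L(s)&\text{if }d\theta\le2.\end{cases}
\]
We fix exponents $\max\{\kappa,0\}<b<b'<1$, so that $\omega(s)\le Cs^{-b}$. We also fix a smooth even probability density $\xi$ supported in the unit ball, and write $\xi_R=R^{-d}\xi(\cdot/R)$ and $\xi_0=\delta_0$. The norm of $L^r(\R^d)$ is $\|\cdot\|_r$. Constants $C$ may change from line to line, but they never depend on the time $s$. The \emph{logarithmic average} of a function of time is
\[
\avg{\phi}=\frac1{L(s)}\int_s^{T/2}\phi(t)\,\frac{dt}t .
\]

\begin{definition}\label{def:solution}
Let $m$ be a narrowly continuous curve of probability measures on $[0,T]$ with $m(0)=m_0$, and let $u\ge0$. Write $p=m^\theta$ and $g=m(T)^\theta$. The pair $(u,m)$ is a \emph{solution} of \eqref{eq:mfg} if:
\begin{enumerate}
\item[(i)] $m(T)\in L^r$ and $\nabla u\in L^2_{\rm loc}((0,T]\times\R^d)$, and for every $s>0$ we have $m\in L^r(Q_s)$, $u\in L^q(Q_s)$, and $m|\nabla u|^2\in L^1(Q_s)$;
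\item[(ii)] $\partial_tm-\nabla\cdot(m\nabla u)=0$ in distributions on $(0,T)\times\R^d$;
\item[(iii)] for every nonnegative $\varphi\in C_c^\infty((0,T]\times\R^d)$,
\[
\iint\Big(u\,\partial_t\varphi+\tfrac12|\nabla u|^2\varphi\Big)\le\iint p\varphi+\int g\,\varphi(T);
\]
\item[(iv)] for a.e.\ $s\in(0,T)$,
\[
\int u(s)m(s)=\iint_{Q_s}\Big(\tfrac12|\nabla u|^2+p\Big)m+\int g\,m(T).
\]
\end{enumerate}
\end{definition}

We will mostly work with the paths of the players. By the superposition principle \cite[Theorem 8.2.1]{AGS08}, a narrowly continuous solution of the continuity equation with finite kinetic energy is the family of time marginals of a probability measure on the integral curves of its velocity field. Apply this on the intervals $[2^{-j-1}T,2^{-j}T]$ and glue. We obtain a probability measure $\eta$ on locally absolutely continuous paths $\gamma:(0,T]\to\R^d$ such that $\gamma_t$ has law $m(t)$ and $\dot\gamma_t=-\nabla u(t,\gamma_t)$ for a.e.\ $t$. We fix one such $\eta$ for each solution. The cost paid after time $s$ is the random variable
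\[
Z(s)=\int_s^T\Big(\tfrac12|\dot\gamma_t|^2+p(t,\gamma_t)\Big)dt+g(\gamma_T).
\]

\begin{definition}
A \emph{plan} on $[s,t]$ is a finite measure $\zeta$ on absolutely continuous paths, with finite kinetic energy, whose time marginals $\rho$ satisfy $\rho\in L^r((s,t)\times\R^d)$ and $\rho(s),\rho(t)\in L^r$. When $t=T$, its \emph{potential} is
\[
\A_s(\zeta)=\int\!\!\int_s^T\tfrac12|\dot\gamma_t|^2\,dt\,d\zeta+\frac1r\int_s^T\|\rho(t)\|_r^r\,dt+\frac1r\|\rho(T)\|_r^r .
\]
\end{definition}

Two constructions supply our competitors. First, let $\mu\in L^r$ be a density of mass at most one, and let $R(t)\ge0$ be Lipschitz with $R(s)=0$. The paths $x+R(t)y$, with $(x,y)$ distributed according to $\mu\otimes\xi$, form the \emph{spreading plan} from $\mu$ with radius $R$. Its marginals are $\xi_{R(t)}*\mu$, and its kinetic energy is at most $\frac12\int\dot R^2$.

Second, let $\mu^0,\mu^1\in L^r$ be densities of equal mass. By the theorems of Brenier and McCann \cite{Bre91,McC95,McC97}, the gradient $\nabla\psi$ of a convex function pushes $\mu^0$ to $\mu^1$. It realizes the quadratic Wasserstein distance $W_2$ if the second moments are finite. Along the \emph{displacement interpolation} $\mu^\tau=((1-\tau)\mathrm{id}+\tau\nabla\psi)\sharp\mu^0$, the function $\tau\mapsto\|\mu^\tau\|_r^r$ is convex on $[0,1]$. Since $\nabla\psi$ is monotone, we also have $\|\mu^\tau\|_\infty\le(1-\tau)^{-d}\|\mu^0\|_\infty$.

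Our hypothesis for uniqueness places no restriction on the atoms:
\begin{equation}\label{eq:H}\tag{H}
m_0(B_R(x))=o\big(R^{\,d-2/\theta}\big)\ \text{ as }R\to0,\quad\text{for $m_0$-a.e.\ $x$ that is not an atom of $m_0$.}
\end{equation}
Here is the main result.

\begin{theorem}[Existence and uniqueness]\label{thm:main}
Let $m_0$ be a Borel probability measure on $\R^d$.
\begin{enumerate}
\item[(a)] System \eqref{eq:mfg} has a solution.
\item[(b)] Suppose that \eqref{eq:H} holds or that $d=1$. Then any two solutions have the same $m$, and their value functions agree a.e.\ on $\{m>0\}$.
\item[(c)] Under the assumption of (b), let $(u_n,m_n)$ be any solutions whose initial measures converge narrowly to $m_0$. Then $m_n(t)\to m(t)$ narrowly for every $t$, and $m_n\to m$ in $L^r(Q_s)$ for every $s>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:H} holds for every $m_0$ when $d\theta\le2$. For all $d$ and $\theta$, the Lebesgue differentiation theorem shows that it holds for
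\[
m_0=\sum_ja_j\delta_{x_j}+h(x)\,dx,\qquad h\in L^1(\R^d),
\]
with finitely or countably many atoms, which may be dense. More generally, when $d\theta>2$ it holds if the non-atomic part of $m_0$ vanishes on sets of finite $(d-2/\theta)$-dimensional Hausdorff measure. Indeed, the points where the upper density of $m_0$ in that dimension exceeds a given positive number form such a set \cite[Theorem 6.9]{Mat95}.
\end{remark}

Section \ref{sec:structure} establishes properties shared by all solutions. Part (a) is proved in Section \ref{sec:existence}, and parts (b) and (c) in Section \ref{sec:uniqueness}. Section \ref{sec:oneshot} returns to the game of \cite{GZ26}.

\section{Structure of Solutions}\label{sec:structure}

Section \ref{sec:opt} turns Definition \ref{def:solution} into statements about paths, and Section \ref{sec:bound} gives a bound that does not depend on $m_0$. Sections \ref{sec:atom} and \ref{sec:mild} describe the two groups of players at small times.

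\subsection{Optimality along paths}\label{sec:opt}

By (iii), the function $u(t)-\int_t^Tp$ has a nonnegative distributional derivative in time. After changing $u$ on a null set of times, we may therefore assume that $u$ is left-continuous from $(0,T]$ into $L^q$. Testing (iii) near $t=T$ gives $u(T)\le g$, and hence
\begin{equation}\label{eq:ubound}
0\le u(t)\le g+\int_t^Tp(\tau)\,d\tau .
\end{equation}
Call $\Phi\in C^1([0,\infty)^2)$ \emph{admissible} if $\Phi(0,0)=0$, $\partial_1\Phi\ge0$, $\partial_2\Phi\ge0$, and $\partial_1\Phi+\partial_2\Phi\le1$.

\begin{lemma}\label{lem:dpp}
Let $(u_1,m_1)$ and $(u_2,m_2)$ be solutions, possibly equal, and let $\Phi$ be admissible. Set $U=\Phi(u_1,u_2)$ and $P=\sum_i\partial_i\Phi(u_1,u_2)p_i$. If $\zeta$ is a plan on $[s,t]\subset(0,T]$, then for $\zeta$-a.e.\ $\gamma$,
\[
U(s,\gamma_s)\le U(t,\gamma_t)+\int_s^t\Big(\tfrac12|\dot\gamma_\tau|^2+P(\tau,\gamma_\tau)\Big)d\tau .
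\]
\end{lemma}

\begin{proof}
Mollify $u_i$ and $p_i$ at scale $\epsilon<s/2$, using a kernel that averages over space and over earlier times only. By Jensen's inequality, $-\partial_tu_i^\epsilon+\frac12|\nabla u_i^\epsilon|^2\le p_i^\epsilon$ on $[s,T]\times\R^d$. Along any absolutely continuous path this gives
\begin{equation}\label{eq:square}
-\frac d{d\tau}u_i^\epsilon(\tau,\gamma_\tau)\le\tfrac12|\dot\gamma_\tau|^2+p_i^\epsilon-\tfrac12|\dot\gamma_\tau+\nabla u_i^\epsilon|^2 .
\end{equation}
Drop the last term, multiply by $\partial_i\Phi(u_1^\epsilon,u_2^\epsilon)$, sum over $i$, and integrate in time. As $\epsilon\to0$, left-continuity gives $u_i^\epsilon(\tau)\to u_i(\tau)$ in $L^q$ for every $\tau$. Moreover $\sum_i\partial_i\Phi(u_1^\epsilon,u_2^\epsilon)p_i^\epsilon\to P$ in $L^q(Q_s)$. By H\"older's inequality, every term converges in $L^1(\zeta)$.
\end{proof}

Call $s\in(0,T)$ a \emph{good time} if $m(s)\in L^r$ and (iv) holds at $s$. Almost every time is good.

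\begin{corollary}\label{cor:optimal}
Let $s$ be a good time. Then $u(s,\gamma_s)=Z(s)$ and $u(T,\gamma_T)=g(\gamma_T)$ for $\eta$-a.e.\ $\gamma$. Moreover $\A_s(\eta)\le\A_s(\zeta)$ for every plan $\zeta$ on $[s,T]$ with $\rho(s)=m(s)$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:dpp} with $U=u$ gives
\[
u(s,\gamma_s)\le Z(s)-g(\gamma_T)+u(T,\gamma_T)\le Z(s).
\]
By (iv), the two ends have the same $\eta$-integral, so equality holds. The same lemma, integrated against $\zeta$, now gives
\[
\int Z(s)\,d\eta\le\int\!\!\int_s^T\tfrac12|\dot\gamma|^2\,dt\,d\zeta+\iint_{Q_s}p\rho+\int g\,\rho(T).
\]
The last assertion follows from Young's inequality $m^\theta\rho\le\frac1qm^r+\frac1r\rho^r$.
\end{proof}

For $K>0$, fix $\Theta_K\in C^1([0,\infty))$ such that $\Theta_K(z)=z$ for $z\le K$, $0\le\Theta_K'\le1$, and $\Theta_K\le2K$. Truncating $u$ in this way removes the singular part of the running cost.

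\begin{lemma}\label{lem:trunc}
Every solution satisfies $\int_0^T\|\Theta_K'(u)p\|_q^q\,dt+\|\Theta_K(g)\|_q^q\le2K$.
\end{lemma}

\begin{proof}
We have $(\Theta_K'(u)p)^q\le\Theta_K'(u)pm$ and $\Theta_K(g)^q\le\Theta_K(g)m(T)$. Also $p(t,\gamma_t)\le-\dot Z(t)$. By Corollary \ref{cor:optimal}, the left side is at most the $\eta$-integral of
\[
-\int_0^T\Theta_K'(Z)\dot Z\,dt+\Theta_K(Z(T))=\lim_{s\to0}\Theta_K(Z(s))\le2K.\qedhere
\]
\end{proof}

\subsection{A bound independent of the initial measure}\label{sec:bound}

\begin{lemma}\label{lem:universal}
There is $C=C(d,\theta,T)$ such that every solution satisfies, for $0<s\le T$,
\begin{equation}\label{eq:universal}
\int Z(s)\,d\eta\le r\A_s(\eta)\le C\omega(s),\qquad \int\Big(\int_0^s|\dot\gamma_t|\,dt\Big)^2d\eta\le Cs\,\omega(s).
\end{equation}
In particular, $\eta$-a.e.\ path extends continuously to $t=0$, and $\gamma_0$ has law $m_0$.
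\end{lemma}

\begin{proof}
The function $A(s)=\A_s(\eta)$ is locally absolutely continuous, and $-A'(s)\ge\frac1r\|m(s)\|_r^r$ a.e. Let $s\le T/2$ be good and let $0<h\le T/2$. Compare $\eta$ with the spreading plan from $m(s)$ with radius $R(t)=(t-s+h)^\alpha-h^\alpha$. We have $\dot R^2\le(t-s+h)^{-1-\kappa}$ and $\|\rho(t)\|_r\le\|m(s)\|_r$ for all $t$. For $t\ge s+h$ we also have
\[
\|\rho(t)\|_r^r\le CR(t)^{-d\theta}\le C(t-s+h)^{-1-\kappa}.
\]
Corollary \ref{cor:optimal} therefore gives a constant $C_0$ such that
\begin{equation}\label{eq:ode}
A(s)\le-hA'(s)+C_0\,\omega(h)\qquad\text{for a.e.\ }s\le T/2\text{ and all }h\in(0,T/2].
\end{equation}
Fix $s_0\in(0,T/2)$ and let $\bar A(s)=4C_0\,\omega(s-s_0)$. Note that $\omega(h/2)\le2\omega(h)$ and $h|\omega'(h)|\le\omega(h)$. At a.e.\ point where $A>\bar A$, the choice $h=(s-s_0)/2$ in \eqref{eq:ode} yields
\[
-A'(s)\ge\frac{\bar A(s)}{s-s_0}\ge-\bar A'(s).
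\]
So $(A-\bar A)_+$ is nonincreasing on $(s_0,T/2]$. It vanishes near $s_0$, hence everywhere. Letting $s_0\to0$ proves the first estimate for $s\le T/2$, and monotonicity of $A$ covers larger $s$.

By the Cauchy--Schwarz inequality, the $L^2(\eta)$ norm of $\int_{t/2}^t|\dot\gamma|$ is at most $(tA(t/2))^{1/2}$. Since $\kappa<1$, summing over $t=2^{-j}s$ gives the second estimate.
\end{proof}

\subsection{Players who start at an atom}\label{sec:atom}

In this subsection $d\theta\ge2$, so that $\kappa\ge0$, and $x_j$ is an atom of $m_0$ with weight $a_j>0$. Let $\eta^j$ be the restriction of $\eta$ to $\{\gamma_0=x_j\}$, and let $m^j(t)$ be its marginals.

\begin{lemma}\label{lem:infinite}
For $\eta^j$-a.e.\ path, $Z(s)\to\infty$ as $s\to0$.
\end{lemma}

\begin{proof}
Otherwise, for some $K$, the restriction of $\eta^j$ to $\{\sup_sZ(s)\le K\}$ has positive mass. Its marginal $\hat m(t)$ is supported within distance $\sqrt{2Kt}$ of $x_j$. By H\"older's inequality, $\|\hat m(t)\|_r^r\ge C^{-1}t^{-d\theta/2}$, which is not integrable at $0$. On the other hand, $\iint\hat m^r\le\iint p\,\hat m\le K$.
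\end{proof}

This proof does not use optimality, so it also shows that no evolution starting from $m_0$ has finite potential on $[0,T]$.

Set $c=\alpha(1-\alpha)/2$ and
\[
f_j(y)=\big(C_j-c|y|^2\big)_+^{1/\theta},\qquad M_j(t,x)=t^{-d\alpha}f_j\Big(\frac{x-x_j}{t^\alpha}\Big),
\]
where $C_j$ is determined by $\int f_j=a_j$. This is the self-similar density of \cite{CMP24}. When $\theta=1$, its profile is a parabolic cap, like the bubbles of \cite{GZ26}.

\begin{proposition}\label{pr:atom}
If $d\theta\ge2$, every solution satisfies $\avg{\|m^j-M_j\|_1}\to0$ as $s\to0$.
\end{proposition}

\begin{proof}
We may assume $x_j=0$.

\emph{Step 1: the rescaled energy.} For densities $\mu$ of mass $a_j$, define
\[
V(\mu)=\int\Big(c|y|^2\mu+\frac1r\mu^r\Big)-V_*,
\]
where the constant $V_*$ is chosen so that $V(f_j)=0$. Since $\mu$ and $f_j$ have the same mass,
\[
V(\mu)=\int\Big(\frac1r\mu^r-\frac1rf_j^r-f_j^\theta(\mu-f_j)\Big)+\int(c|y|^2-C_j)_+\,\mu\ \ge0 .
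\]
If $V(\mu_n)\to0$, then $\mu_n\to f_j$ a.e.\ along subsequences, hence in $L^1$ by Scheff\'e's lemma. So for every $\epsilon>0$ there is $C_\epsilon$ such that
\begin{equation}\label{eq:VL1}
\|\mu-f_j\|_1\le\epsilon+C_\epsilon V(\mu).
\end{equation}
Along the displacement interpolation from $\mu^0=f_j$ to $\mu^1=\mu$, we have $0\le V(\mu^\tau)\le\tau V(\mu)-c\tau(1-\tau)W_2^2(\mu,f_j)$. It follows that
\begin{equation}\label{eq:Vconvex}
V(\mu^\tau)\le\tau V(\mu),\qquad c\,W_2^2(\mu,f_j)\le V(\mu).
\end{equation}

Write a path as $\gamma_t=t^\alpha y_t$. Direct calculation gives
\[
\tfrac12|\dot\gamma_t|^2=t^{-1-\kappa}\Big(\tfrac12|t\dot y_t|^2+c|y_t|^2\Big)+\frac d{dt}\Big(\frac\alpha2t^{-\kappa}|y_t|^2\Big).
\]
Let $\zeta$ be a plan on $[s,T]$ of mass $a_j$ with finite second moments, and let $\nu_t$ be the distribution of $y_t$. Since $\|\rho(t)\|_r^r=t^{-1-\kappa}\|\nu_t\|_r^r$, we obtain
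\begin{equation}\label{eq:rescaled}
\begin{split}
\A_s(\zeta)={}&\int_s^Tt^{-1-\kappa}\Big(V(\nu_t)+V_*+\frac12\int|t\dot y_t|^2d\zeta\Big)dt\\
&+\Big[\frac\alpha2t^{-\kappa}\int|y|^2\nu_t\Big]_{t=s}^{t=T}+\frac1r\|\rho(T)\|_r^r .
\end{split}
\end{equation}
Let $\mu_t$ be the distribution of $y_t$ under $\eta^j$, and put
\[
\mathcal E(s)=\int_s^Tt^{-1-\kappa}V(\mu_t)\,dt,\qquad \Omega(s)=\omega(s)+s^{-\kappa}V(\mu_s).
\]
By \eqref{eq:universal}, $\mathcal E(s)\le C\omega(s)L(s)$. We will improve this to $\mathcal E(s)=o(\omega(s))$.

\emph{Step 2: a competitor.} Let $s$ be a good time and let $\sigma=2c$. Distribute $(y^*,y)$ according to the optimal coupling of $f_j$ and $\mu_s$, and let $\zeta$ be the plan defined by
\[
y_t=y^*+(s/t)^\sigma(y-y^*),\qquad s\le t\le T.
\]
It starts from $m^j(s)$. By \eqref{eq:Vconvex},
\[
V(\nu_t)\le(s/t)^\sigma V(\mu_s),\qquad\frac12\int|t\dot y_t|^2d\zeta\le\sigma(s/t)^\sigma V(\mu_s).
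\]
In particular, if $N(t)=1+(s/t)^\sigma V(\mu_s)$, then
\begin{equation}\label{eq:N}
\|\nu_t\|_r^r+\int|y|^2\nu_t\le CN(t),\qquad\int_s^Tt^{-1-\kappa}N(t)\,dt\le C\Omega(s),\qquad N(T)=o(\Omega(s)).
\end{equation}
Here and below, $o(\cdot)$ refers to $s\to0$ through good times.

Let $\eta'=\eta-\eta^j$, with marginals $m'$. Set $\Psi(v,z)=\frac1r((v+z)^r-v^r-z^r)\ge0$. By Corollary \ref{cor:optimal},
\[
\A_s(\eta^j)+\A_s(\eta')\le\A_s(\eta)\le\A_s(\zeta+\eta')=\A_s(\zeta)+\A_s(\eta')+I(s),
\]
where $I(s)=\iint_{Q_s}\Psi(\rho,m')+\int\Psi(\rho(T),m'(T))$. Now apply \eqref{eq:rescaled} to $\eta^j$ and to $\zeta$. The terms containing $V_*$ cancel, and so do the boundary terms at $s$. The terms at $T$ are nonnegative for $\eta^j$ and are at most $CN(T)$ for $\zeta$. Hence
\begin{equation}\label{eq:E}
\mathcal E(s)\le\frac{1+\sigma}{\kappa+\sigma}\,s^{-\kappa}V(\mu_s)+I(s)+o(\Omega(s)).
\end{equation}

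\emph{Step 3: the other players are negligible.} We claim that $I(s)=o(\Omega(s))$. By homogeneity, for each $\epsilon>0$ there is $C_\epsilon$ such that
\[
\Psi(v,z)\le\epsilon(v^r+z^r)+C_\epsilon\min\{v,z\}^r .
\]
With \eqref{eq:universal} and \eqref{eq:N}, this gives
\[
I(s)\le C\epsilon\,\Omega(s)+C_\epsilon\iint_{Q_s}\min\{\rho,m'\}^r+CN(T).
\]
Fix $h\in(0,1)$. The times $s<t<(1+h)s$ contribute at most $Ch\,\Omega(s)$ to the double integral. For $t\ge(1+h)s$, the $L^\infty$ bound for displacement interpolation gives $\|\rho(t)\|_\infty^\theta\le C_ht^{-1-\kappa}$. Splitting space at the radius $t^{\alpha/2}$, we also get
\[
\int\min\{\rho(t),m'(t)\}\le\eta'\big(|\gamma_t|\le t^{\alpha/2}\big)+t^\alpha\int|y|^2\nu_t\le e(t)N(t),
\]
where $e(t)=\eta'(|\gamma_t|\le t^{\alpha/2})+Ct^\alpha$. The function $e$ is bounded and independent of $s$. It tends to $0$ as $t\to0$, because $\gamma_0\ne0$ for $\eta'$-a.e.\ path. So the times $t\ge(1+h)s$ contribute at most
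\[
C_h\int_s^Te(t)\,t^{-1-\kappa}N(t)\,dt=o(\Omega(s)).
\]
The claim follows by letting $s\to0$, then $h\to0$, then $\epsilon\to0$.

\emph{Step 4: conclusion.} Since $\kappa<1$, we can choose $\kappa'$ with $\kappa<\kappa'<\frac{\kappa+\sigma}{1+\sigma}$. We have $s^{-\kappa}V(\mu_s)=-s\mathcal E'(s)$ a.e., so \eqref{eq:E} and Step 3 give
\[
\kappa'\mathcal E(s)+s\mathcal E'(s)\le o(\omega(s))\qquad\text{for a.e.\ small }s.
\]
Multiply by $s^{\kappa'-1}$ and integrate from $0$. There is no boundary term, because $s^{\kappa'}\mathcal E(s)\to0$ by Step 1. We find $\mathcal E(s)=o(\omega(s))$.

If $\kappa=0$, this says that $\avg{V(\mu_t)}\to0$. If $\kappa>0$, it gives $\int_s^{2s}V(\mu_t)\,dt/t\to0$, which has the same consequence. Finally, $\|m^j(t)-M_j(t)\|_1=\|\mu_t-f_j\|_1$, so \eqref{eq:VL1} completes the proof.
\end{proof}

\subsection{Players who start at a point of low concentration}\label{sec:mild}

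We return to arbitrary $d$ and $\theta$, and consider the Borel set
\[
E=\big\{x:\ m_0(B_R(x))=o(R^{\,d-2/\theta})\text{ as }R\to0\big\}.
\]

\begin{proposition}\label{pr:mild}
For every solution and every $k>0$, we have $\eta\big(\gamma_0\in E,\ Z(s)>kL(s)\big)\to0$ as $s\to0$.
\end{proposition}

\begin{proof}
By Egorov's theorem, we may replace $E$ by a Borel subset $S$ on which the convergence defining $E$ is uniform. Let $\PP$ be the restriction of $\eta$ to $\{\gamma_0\in S\}$. The function
\[
D(R)=\sup_{R'\ge R}\ \sup_{x\in\R^d}\Big(\frac{m_0(S\cap B_{R'}(x))}{(R')^d}\Big)^\theta
\]
is finite and nonincreasing. It is $o(R^{-2})$ as $R\to0$, because a ball that meets $S$ lies in a ball of twice the radius centered in $S$. Therefore
\[
e(s)=\frac1{L(s)}\Big(1+\int_s^{2T}D(\sqrt t)\,dt\Big)
\]
is bounded and tends to $0$ with $s$.

\emph{Step 1: a recursive inequality.} We claim that for $s\le T/2$, $\ell\ge L(s)$, $k>0$, $k'\ge1$, and $\delta\in(0,1]$,
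\begin{equation}\label{eq:recursion}
\PP\big(Z(s)>k\ell\big)\le\sum_{j\ge1}\PP\big(Z(2^{-j}s)>2^{jb'}k'\ell\big)+C\Big(\frac{\delta k'+\delta^{-d\theta}e(s)}k\Big)^{1/r},
\end{equation}
with $C$ independent of these five parameters.

Put $K=k'\ell\ge1$ and $W=\sqrt{Ks}$. Let $\hat\eta$ be the restriction of $\PP$ to the paths with $Z(2^{-j}s)\le2^{jb'}K$ for all $j\ge1$, and let $\hat m$ be its marginals. These paths satisfy
\[
\int_0^s|\dot\gamma|\le\sum_{j\ge1}\big(2^{1-j}s\cdot2^{jb'}K\big)^{1/2}=C_1W.
\]
Also $\int_{s/2}^s\|\hat m\|_r^r\le\int Z(s/2)\,d\hat\eta\le2K$. So there is a good time $t_0\in(s/2,s)$ with $\|\hat m(t_0)\|_r^r\le CK/s$. Let $\zeta$ be the spreading plan from $\hat m(t_0)$ whose radius at time $t_0+\tau$ is
\[
R=W\min\{\tau/s,\delta\}+\delta\big(\sqrt{\tau+s}-\sqrt s\big).
\]
Since $K\ge L(s)$, its kinetic energy is at most $C\delta K$. The times with $\tau\le\delta s$ contribute at most $C\delta K$ to $\int\|\rho\|_r^r$.

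For $\tau\ge\delta s$, which includes the final time, we have $R\ge\delta\max\{W,\sqrt{\tau+s}\}$. Thus $R'=(1+C_1)R/\delta$ is at least $R+C_1W$ and at least $\sqrt{\tau+s}$. It follows that
\[
\|\rho(t_0+\tau)\|_r^r\le\|\rho(t_0+\tau)\|_\infty^\theta\le\Big(CR^{-d}\sup_xm_0(S\cap B_{R'}(x))\Big)^\theta\le C\delta^{-d\theta}D(\sqrt{\tau+s}).
\]
Altogether, $A:=\A_{t_0}(\zeta)\le C\ell\,(\delta k'+\delta^{-d\theta}e(s))$.

Apply Lemma \ref{lem:dpp} to $\zeta$ with $U=\Theta_{k\ell}(u)$, and estimate the resulting costs by H\"older's inequality and Lemma \ref{lem:trunc}. Since $Z(s)\le Z(t_0)=u(t_0,\gamma_{t_0})$, we get
\[
k\ell\;\hat\eta\big(Z(s)>k\ell\big)\le\int U(t_0)\,\hat m(t_0)\le A+C(k\ell)^{1/q}A^{1/r}.
\]
As $\hat\eta$ has mass at most one, this implies $\hat\eta(Z(s)>k\ell)\le C(A/k\ell)^{1/r}$, which proves \eqref{eq:recursion}.

\emph{Step 2: a tail bound.} Let $\sigma=1/(1+2d\theta)$ and $\nu=\sigma/r<1$. For $\lambda>0$ set $\ell_\lambda(s)=L(s)+\lambda s^{-b}$ and
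\[
\Lambda=\sup_{k>0,\ s\le T/2}k^\nu\,\PP\big(Z(s)>k\ell_\lambda(s)\big).
\]
This is finite by \eqref{eq:universal} and Markov's inequality. We have $\ell_\lambda(2^{-j}s)\le C2^{jb}\ell_\lambda(s)$ with $C$ independent of $\lambda$. For $k\ge1$, use \eqref{eq:recursion} with $\ell=\ell_\lambda(s)$, $k'=k^{1+\sigma}$, and $\delta=k^{-2\sigma}$. Then $\delta k'/k=\delta^{-d\theta}/k=k^{-\sigma}$, so
\[
k^\nu\,\PP\big(Z(s)>k\ell_\lambda(s)\big)\le C\Lambda k^{-\sigma\nu}\sum_{j\ge1}2^{-j\nu(b'-b)}+C .
\]
There is $k_0\geq 1$, independent of $\lambda$, such that the right side is at most $\Lambda/2+C$ for $k\ge k_0$. For $k\le k_0$ the left side is at most $k_0^\nu$. So $\Lambda$ is bounded independently of $\lambda$. Letting $\lambda\to0$, we obtain
\[
\PP\big(Z(s)>kL(s)\big)\le Ck^{-\nu}\qquad\text{for all }k>0\text{ and }s\le T/2.
\]

\emph{Step 3: conclusion.} Insert the last bound into \eqref{eq:recursion}, now with $\ell=L(s)$. Since $e(s)\to0$,
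\[
\limsup_{s\to0}\PP\big(Z(s)>kL(s)\big)\le C(k')^{-\nu}+C(\delta k'/k)^{1/r}.
\]
Let $\delta\to0$ and then $k'\to\infty$.
\end{proof}

\section{Proving Existence}\label{sec:existence}

We first solve a game with a smoothed coupling. For $\epsilon>0$, let $\A_s^\epsilon$ be the potential with each marginal $\rho(t)$ replaced by $\xi_\epsilon*\rho(t)$. Minimize $\A_0^\epsilon$ over the probability measures on $C([0,T];\R^d)$ with initial law $m_0$. The kinetic energy is lower semicontinuous and has tight sublevel sets, and the other terms are bounded and narrowly continuous. So a minimizer $\eta$ exists. Let $m$ be its marginals and set
\[
\tilde m=\xi_\epsilon*m,\qquad p=\xi_\epsilon*\tilde m^\theta,\qquad g=p(T).
\]
The costs $p$ and $g$ are bounded, continuous, and Lipschitz in $x$. Let $u$ be the value function of the control problem with these costs. It is nonnegative and Lipschitz, and by dynamic programming it satisfies (iii) and \eqref{eq:ubound}.

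Let $\zeta$ be a measure with initial law $m_0$ that is carried by a measurable selection of optimal paths. Differentiating $\A_0^\epsilon((1-\tau)\eta+\tau\zeta)$ at $\tau=0$ shows that $\eta$ is carried by optimal paths too. Hence
\begin{equation}\label{eq:epsenergy}
\int u(s)\,dm(s)=\int\!\!\int_s^T\tfrac12|\dot\gamma|^2\,dt\,d\eta+\iint_{Q_s}\tilde m^r+\int\tilde m(T)^r .
\end{equation}
The proof of Lemma \ref{lem:universal} applies with $\A^\epsilon_s$ and $\tilde m$ in place of $\A_s$ and $m$. Indeed, it only compares $\eta$ with spreading plans started at time $s$, and convolutions commute. So \eqref{eq:universal} holds for $\A_s^\epsilon$, uniformly in $\epsilon$.

We call $(u,m)$ an \emph{$\epsilon$-solution}. A \emph{$0$-solution} is a solution in the sense of Definition \ref{def:solution}, for which \eqref{eq:epsenergy} holds at a.e.\ $s$ with $\tilde m=m$. Theorem \ref{thm:main}(a) follows from the next result.

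\begin{theorem}\label{thm:compact}
Let $(u_n,m_n)$ be $\epsilon_n$-solutions, where $\epsilon_n\ge0$, $\epsilon_n\to0$, and $m_n(0)\to m_0$ narrowly. Then there is a solution $(u,m)$ with initial measure $m_0$ such that, along a subsequence, $m_n(t)\to m(t)$ narrowly for every $t$ and $\tilde m_n\to m$ in $L^r(Q_s)$ for every $s>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: weak limits.} By \eqref{eq:universal}, the integrals $\int\!\int_0^Tt^{b'}|\dot\gamma|^2\,dt\,d\eta_n$ are bounded. Since $b'<1$, the measures $\eta_n$ are tight on $C([0,T];\R^d)$. Along a subsequence they converge to a measure $\eta$, whose marginals $m(t)$ are narrowly continuous and start from $m_0$. By \eqref{eq:universal} and \eqref{eq:ubound}, we may also assume that for every $s>0$,
\begin{gather*}
\tilde m_n\rightharpoonup m\ \text{ in }L^r(Q_s),\qquad \tilde m_n^\theta\rightharpoonup\bar p\ \text{ and }\ u_n\rightharpoonup u\ \text{ in }L^q(Q_s),\\
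\tilde m_n(T)\rightharpoonup m(T)\ \text{ in }L^r,\qquad\tilde m_n(T)^\theta\rightharpoonup\bar g\ \text{ in }L^q .
\end{gather*}
Then $p_n\rightharpoonup\bar p$ and $g_n\rightharpoonup\bar g$. Condition (iii) bounds $\nabla u_n$ in $L^2_{\rm loc}((0,T]\times\R^d)$. By lower semicontinuity, $u$ satisfies (iii) with $\bar p,\bar g$ in place of $p,g$.

This is all that the proof of Lemma \ref{lem:dpp} requires of $u$. Repeat that proof with $U=u$, keeping the last term of \eqref{eq:square} by means of Fatou's lemma. For a.e.\ $s$ we get
\begin{equation}\label{eq:limitdpp}
\int u(s)m(s)+\int\!\!\int_s^T\tfrac12|\dot\gamma+\nabla u|^2\,dt\,d\eta\le\int\!\!\int_s^T\tfrac12|\dot\gamma|^2\,dt\,d\eta+\iint_{Q_s}\bar p\,m+\int\bar g\,m(T).
\end{equation}
Denote the right side by $Y(s)$.

\emph{Step 2: upper semicontinuity of the value.} Let $\chi\in C_c((0,T))$ be nonnegative. We claim that
\begin{equation}\label{eq:usc}
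\limsup_n\int\chi(s)\int u_n(s)\,dm_n(s)\,ds\le\int\chi(s)\int u(s)m(s)\,ds .
\end{equation}
For small $h>0$, spread $m_n(s)$ with radius $t-s$ during $[s,s+h]$. Dynamic programming, or Lemma \ref{lem:dpp} if $\epsilon_n=0$, gives for a.e.\ $s$
\[
\int u_n(s)\,dm_n(s)\le\int u_n(s+h)\;\xi_h*m_n(s)+\frac h2+\|\tilde m_n(s)\|_r\int_s^{s+h}\|\tilde m_n(t)\|_r^\theta\,dt .
\]
Integrate against $\chi$. By H\"older's inequality, the last two terms contribute $O(h)$, uniformly in $n$. For fixed $h$, we have $\xi_h*m_n\to\xi_h*m$ strongly in $L^r((0,T)\times\R^d)$, so the first term on the right passes to the limit. Letting $h\to0$ proves \eqref{eq:usc}.

\emph{Step 3: identification of the limit.} Set
\[
G_n(s)=\iint_{Q_s}(\tilde m_n^\theta-m^\theta)(\tilde m_n-m)+\int\big(\tilde m_n(T)^\theta-m(T)^\theta\big)\big(\tilde m_n(T)-m(T)\big)\ge0 .
\]
Expand $G_n$, and use \eqref{eq:epsenergy}, \eqref{eq:usc}, and the lower semicontinuity of the kinetic energy. This gives
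\[
\int\chi Y\,ds+\limsup_n\int\chi G_n\,ds\le\int\chi(s)\int u(s)m(s)\,ds .
\]
Comparing with \eqref{eq:limitdpp}, we find three things. First, $\dot\gamma=-\nabla u$ for $dt\otimes\eta$-a.e.\ $(t,\gamma)$. Second, $\int u(s)m(s)=Y(s)$ for a.e.\ $s$. Third, since $G_n$ is nonincreasing, $G_n(s)\to0$ for every $s>0$.

By the third fact, $\tilde m_n\to m$ and $\tilde m_n(T)\to m(T)$ a.e.\ along a subsequence. Hence $\bar p=m^\theta$ and $\bar g=m(T)^\theta$. Expanding $G_n$ again shows that the $L^r$ norms converge, so the convergence is strong. The first fact gives (ii) and the remaining part of (i), and the second gives (iv).
\end{proof}

\section{Proving Uniqueness}\label{sec:uniqueness}

Let $(u_1,m_1)$ and $(u_2,m_2)$ be solutions with the same initial measure $m_0$, and let $w=u_1-u_2$. The Lasry--Lions argument \cite{LL07} studies $\int w\,(m_1-m_2)$, which we cannot control near $t=0$. We use instead the bounded quantity
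\[
J(s)=\int\tanh(w(s))\,\big(m_1(s)-m_2(s)\big).
\]

\begin{lemma}\label{lem:monotone}
For a.e.\ $s$, we have $J(s)\ge\iint_{Q_s}\tanh'(w)\,(m_1^\theta-m_2^\theta)(m_1-m_2)$.
\end{lemma}

\begin{proof}
Let $s$ be good for both solutions. Apply Lemma \ref{lem:dpp} to $\eta_1$ with the admissible function $\Phi(z_1,z_2)=z_1-\tanh(z_1-z_2)$. By Corollary \ref{cor:optimal}, the corresponding inequality for $u_1$ alone is an equality, and $w(T,\gamma_T)\ge(g_1-g_2)(\gamma_T)$. Subtracting and integrating, we get
\[
\int\tanh(w(s))\,m_1(s)\ge\iint_{Q_s}\tanh'(w)(p_1-p_2)\,m_1+\int\tanh(g_1-g_2)\,m_1(T).
\]
Exchange the two solutions and add. The terms at time $T$ have a nonnegative sum.
\end{proof}

Let $m_i^E(t)$ be the marginals of the restriction of $\eta_i$ to $\{\gamma_0\in E\}$. We show that these players contribute nothing to the average of $J$.

\begin{lemma}\label{lem:switch}
As $s\to0$, we have $\avg{\int\tanh(w)\,(m_1^E-m_2^E)}\to0$.
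\end{lemma}

\begin{proof}
Fix $k\in(0,1)$, let $s$ be small, and write $L=L(s)$. The constants below do not depend on $k$.

\emph{Step 1: two groups with the same initial law.} Let $s'=s^{2/(1-b)}$, so that $s'\omega(s')\le Cs^2$ and $L(s')\le CL$. Restrict $\eta_i$ to the event
\[
\{\gamma_0\in E,\ |\gamma_0|\le1/s,\ Z_i(s')\le kL\},
\]
and write the initial law of this restriction as $h_im_0$. By Proposition \ref{pr:mild}, $\int_E(1-h_i)\,dm_0\to0$ as $s\to0$. Multiply the restriction by $(\min\{h_1,h_2\}/h_i)(\gamma_0)$, and call the result $\hat\eta_i$. Then $\hat\eta_1$ and $\hat\eta_2$ have the same initial law. Their marginals $\hat m_i$ have finite second moments and satisfy
\begin{equation}\label{eq:hat}
\hat m_i\le m_i^E,\qquad\sup_t\int\big(m_i^E(t)-\hat m_i(t)\big)=o(1),\qquad\int_s^T\|\hat m_i(t)\|_r^r\,dt\le kL .
\end{equation}
Hardy's inequality gives $\int_s^T|\gamma_t-\gamma_{s'}|^2t^{-2}dt\le8Z_i(s')$, and \eqref{eq:universal} gives $\int|\gamma_{s'}-\gamma_0|^2d\eta_i\le Cs^2$. Using the triangle inequality through the common initial law, we deduce for small $s$ that
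\begin{equation}\label{eq:hardy}
\int_s^{T/2}W_2^2\big(\hat m_1(t),\hat m_2(2t)\big)\frac{dt}{t^2}\le CkL .
\end{equation}

\emph{Step 2: switching from one group to the other.} Put $v_i=\Theta_L(u_i)$, and let $U$ be one of the three functions
\[
v_1,\qquad v_2,\qquad v_2+\tanh(v_1-v_2).
\]
Each is an admissible function of $(u_1,u_2)$, so $0\le U\le u_1+u_2$. By Lemma \ref{lem:trunc}, the associated $P$ satisfies $\int_0^T\|P\|_q^q\,dt\le CL$. For a.e.\ $t\in(s,T/2)$, apply Lemma \ref{lem:dpp} to the displacement interpolation that goes from $\hat m_1(t)$ at time $t$ to $\hat m_2(2t)$ at time $2t$:
\begin{align*}
\int U(t)\hat m_1(t)\le{}&\int U(2t)\hat m_2(2t)+\frac{W_2^2(\hat m_1(t),\hat m_2(2t))}{2t}\\
&+\big(\|\hat m_1(t)\|_r+\|\hat m_2(2t)\|_r\big)\;t\int_1^2\|P(\tau t)\|_q\,d\tau .
\end{align*}
Integrate with respect to $dt/t$ over $(s,T/2)$. The second term on the right contributes at most $CkL$, by \eqref{eq:hardy}. The third contributes at most $C(kL)^{1/r}L^{1/q}=Ck^{1/r}L$, by \eqref{eq:hat} and H\"older's inequality. Since $U\ge0$, the first contributes at most
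\[
\int_s^{T/2}\!\!\int U\hat m_2\,\frac{dt}t+\int_{T/2}^T\int(u_1+u_2)\,m_2\,\frac{dt}t,
\]
and the last integral is a finite constant. The same estimates hold with $\hat m_1$ and $\hat m_2$ exchanged. Therefore
\begin{equation}\label{eq:switch}
\Big|\avg{\int U\,(\hat m_1-\hat m_2)}\Big|\le Ck^{1/r}+o(1).
\end{equation}
By subtraction, \eqref{eq:switch} also holds for $U=\tanh(v_1-v_2)$.

\emph{Step 3: removing the truncation.} We have $\tanh(w)=\tanh(v_1-v_2)$ outside the set $X=\{v_1\ge L\}\cup\{v_2\ge L\}$. Corollary \ref{cor:optimal} gives $\int v_i(t)\hat m_i(t)\le kL$ for a.e.\ $t>s$. By \eqref{eq:switch}, it follows that $\avg{\int v_i(\hat m_1+\hat m_2)}\le2kL+C$. Markov's inequality then gives $\avg{\int\mathbf 1_X(\hat m_1+\hat m_2)}\le4k+o(1)$. Together with \eqref{eq:hat}, this shows
\[
\limsup_{s\to0}\Big|\avg{\int\tanh(w)\,(m_1^E-m_2^E)}\Big|\le Ck^{1/r}.
\]
Since $k$ was arbitrary, the proof is complete.
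\end{proof}

\begin{theorem}\label{thm:unique}
If $m_0$ satisfies \eqref{eq:H}, then $m_1=m_2$.
\end{theorem}

\begin{proof}
We claim that $\avg J\to0$. If $d\theta<2$, then $E=\R^d$, and this is Lemma \ref{lem:switch}. If $d\theta\ge2$, then $E$ contains no atom, and \eqref{eq:H} gives $m_i=m_i^E+\sum_jm_i^j$, where the sum runs over the atoms. The density $M_j$ depends only on $x_j$ and $a_j$, so Proposition \ref{pr:atom} gives $\avg{\|m_1^j-m_2^j\|_1}\to0$ for each $j$. These averages are at most $2a_j$, so their sum tends to $0$ by dominated convergence. Since $|\tanh|\le1$, the claim follows from Lemma \ref{lem:switch}.

The integral in Lemma \ref{lem:monotone} is nonnegative and nonincreasing in $s$. So for every $s_0>0$,
\[
\iint_{Q_{s_0}}\tanh'(w)\,(m_1^\theta-m_2^\theta)(m_1-m_2)\le\lim_{s\to0}\avg J=0 .
\]
As $\tanh'>0$, we get $m_1=m_2$ a.e., and then at every time by narrow continuity.
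\end{proof}

On the line, the potential is convex in terms of quantile functions, and no hypothesis on $m_0$ is needed.

\begin{theorem}\label{thm:line}
If $d=1$, then $m_1=m_2$.
\end{theorem}

\begin{proof}
Let $X_i(t):(0,1)\to\R$ be the quantile function of $m_i(t)$. The monotone coupling minimizes the quadratic cost, so
\[
\|X_i(t)-X_i(t')\|_{L^2(0,1)}\le\|\gamma_t-\gamma_{t'}\|_{L^2(\eta_i)} .
\]
Hence $Y=X_1-X_2$ belongs to $H^1(s,T;L^2(0,1))$ for every $s>0$, and $Y(t)\to0$ as $t\to0$ by \eqref{eq:universal}. Let $s$ be good for both solutions. The same inequality shows that the paths $t\mapsto X_i(t,z)$ form a plan on $[s,T]$ with potential at most $\A_s(\eta_i)$. By Corollary \ref{cor:optimal}, this plan is optimal.

Let $\chi$ be smooth and nondecreasing on $[0,T]$, with $\chi=0$ on $[0,s]$. For small $\epsilon>0$, use the competitors $X_1-\epsilon\chi Y$ and $X_2+\epsilon\chi Y$. At each time they are displacement interpolations between $m_1(t)$ and $m_2(t)$ with complementary parameters. So the sum of the $L^r$ terms of the two potentials does not increase, and the sum of the kinetic energies cannot decrease. To first order in $\epsilon$, this means
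\[
\int_s^T\int_0^1\big(\chi|\dot Y|^2+\chi'\,Y\dot Y\big)\,dz\,dt\le0 .
\]
Since $s$ and $\chi'\ge0$ are arbitrary, $\|Y(t)\|_{L^2(0,1)}$ is nonincreasing on $(0,T]$. Thus $Y=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
By Theorems \ref{thm:unique} and \ref{thm:line}, the two solutions have the same $m$, $p$, and $g$. For a.e.\ $s$, Lemma \ref{lem:dpp} and Corollary \ref{cor:optimal} give $u_2(s,\gamma_s)\le Z_1(s)=u_1(s,\gamma_s)$ for $\eta_1$-a.e.\ $\gamma$. So $u_2\le u_1$ a.e.\ on $\{m>0\}$, and (b) follows by symmetry. For (c), apply Theorem \ref{thm:compact} with $\epsilon_n=0$ to an arbitrary subsequence, and identify the limit by (b).
\end{proof}

\section{The Game without Running Cost}\label{sec:oneshot}

If the running cost is removed, a player who moves from $x$ to $y$ pays $k(x,y)+f(y)^\theta$, where $k(x,y)=|x-y|^2/(2T)$ and $f$ is the final density. As in \cite{GZ26}, a \emph{Nash equilibrium} is a coupling $\pi$ of $m_0$ with a continuous density $f$ such that, for $\pi$-a.e.\ $(x,y)$, the point $y$ minimizes $k(x,\cdot)+f^\theta$.

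This game has finite cost, and the following statement is in essence a whole-space version of the theory of Blanchet and Carlier \cite{BC16}. We include it because the method of Section \ref{sec:existence} gives it quickly. It contains the existence and uniqueness of equilibria proved in \cite{GZ26}.

\begin{proposition}
For every $d\geq 1$, $\theta>0$, and probability measure $m_0$ on $\R^d$, the game without running cost has exactly one Nash equilibrium.
\end{proposition}

\begin{proof}
Regularize as in Section \ref{sec:existence}, omitting the running cost. We obtain couplings $\pi_\epsilon$, mollified final densities $f_\epsilon$, and costs $g_\epsilon=\xi_\epsilon*f_\epsilon^\theta$. The values $\varphi_\epsilon(x)=\min_y(k(x,y)+g_\epsilon(y))$ satisfy
\[
\int\varphi_\epsilon\,dm_0=\int k\,d\pi_\epsilon+\|f_\epsilon\|_r^r .
\]
Comparison with the final density $\xi*m_0$ shows that the right side is bounded, so $g_\epsilon$ is bounded in $L^q$. Averaging over $y\in B_1(x)$ then bounds $\varphi_\epsilon\geq 0$ uniformly. These functions are uniformly semiconcave, and hence uniformly Lipschitz. Along a subsequence, $\varphi_\epsilon\to\varphi$ locally uniformly, $\pi_\epsilon\to\pi$ narrowly, $f_\epsilon\rightharpoonup f$ in $L^r$, and $f_\epsilon^\theta\rightharpoonup\bar g$ in $L^q$.

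The function $\psi(y)=\sup_x(\varphi(x)-k(x,y))$ is continuous, and $0\le\psi\le\bar g$ a.e. Thus
\[
\int k\,d\pi+\limsup\|f_\epsilon\|_r^r\le\int\varphi\,dm_0\le\int k\,d\pi+\int\psi f\le\int k\,d\pi+\int\bar gf .
\]
As in Step 3 of Theorem \ref{thm:compact}, this forces $\bar g=f^\theta$ and equality throughout. So $f=\psi^{1/\theta}$ a.e., and $\varphi(x)=k(x,y)+\psi(y)$ for $\pi$-a.e.\ $(x,y)$. Since $\varphi(x)\le k(x,\cdot)+\psi$ everywhere, $\pi$ is an equilibrium.

In any equilibrium, the density is at most $1/|B_1|$ somewhere in each unit ball. The optimal cost is therefore bounded, so $f$ is bounded and $\int k\,d\pi<\infty$. For two equilibria $\pi$ and $\tilde\pi$, optimality gives
\[
\int k\,d\pi+\int f^\theta f\le\int k\,d\tilde\pi+\int f^\theta\tilde f .
\]
Adding the symmetric inequality yields $\int(f^\theta-\tilde f^\theta)(f-\tilde f)\le0$, so $f=\tilde f$. Finally, the pairs $(x,y)$ with $y$ optimal for $x$ form a monotone set. For Lebesgue-a.e.\ $y$ there is thus at most one such $x$, and $f$ determines $\pi$.
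\end{proof}

\section{Conclusion}

We have shown that System \eqref{eq:mfg} determines a unique density from any discrete initial measure, in every dimension and for every exponent, even though the players pay an infinite cost when $d\theta\ge2$. In that range, the self-similar behavior at each atom follows from optimality and need not be assumed.

Solutions exist for every probability measure, but our uniqueness theorem does not reach all of them. We leave open the case where $d\ge2$, $d\theta>2$, and \eqref{eq:H} fails. A simple example is the uniform measure on a segment in $\R^3$ with $\theta=1$. We have also not treated non-quadratic Hamiltonians or a prescribed final density.

\end{document}
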